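# A Sharp Dimension Threshold for Rank-based Change-point Detection Using Smooth Kernel Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Wang and Zhang obtained a pivotal null limit for a high-dimensional change-point statistic built on generalized energy distances. They conjectured that this limit survives when the data are replaced by componentwise ranks. We show that the conjecture is false for distances induced by smooth kernels, including their Gaussian kernel distance, and we locate the dimension at which it breaks down. For sample size $n$ and a fixed bandwidth, the critical dimension is $p_n^*=n^2(\log n/\log\log n)^4$ for the Gaussian kernel, and $p_n^*=n^{2\beta/(\beta-1)}$ for the Matérn kernel of integer Sobolev order $\beta\ge2$. If $p/p_n^*\to0$, the rank statistic is asymptotically equivalent under the null to its known-margin version, for every copula satisfying two moment conditions. If $p/p_n^*\to\infty$, an explicit copula meets all the assumptions of the known-margin theory, yet the nominal 5% rank test has limiting size above 19%. In the same range there are changes that the original permutation test detects with probability tending to one, while the rank permutation test has asymptotically trivial power. Our results do not cover the $\ell_1$ and Laplace distances.

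## 1 Introduction

Distances and kernels offer a convenient way to detect a change in distribution without a parametric model (Matteson and James, 2014). In high dimensions the choice of distance matters, and Chakraborty and Zhang (2021) introduced generalized Euclidean distances that remain sensitive to the marginal distributions. Chakraborty, Wang and Zhang (2021), hereafter CWZ, turned these distances into a studentized scan statistic $M_n$ and derived its pivotal null limit as the sample size $n$ and the dimension $p$ diverge.

CWZ also proposed a monotone-invariant statistic $M_n^{\mathrm{MI}}$, computed from componentwise ranks. In their Section 3.2.1 they conjecture that double-centering removes the leading effect of estimating the margins, so that the same critical values apply. The conjecture is phrased for the generalized energy distance and is supported by simulations with the $\ell_1$-based distance.

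Earlier work does not settle this question. The high-dimensional central limit theorems of Gao and Shao (2023) and Yan and Zhang (2023) concern kernel statistics of independent observations. Póczos et al. (2012) and Alquier et al. (2023) study kernel statistics of ranks for other purposes, namely measuring dependence and estimating copulas. Bücher and Pakzad (2024) treat empirical copula statistics in growing dimension under independence hypotheses. Zhao and Feng (2026) obtain a Gaussian process limit for a different rank scan under a weakly dependent Gaussian copula. The closest antecedent of our mechanism is the identity of Hoeffding (1948a), by which Spearman's coefficient contains Kendall's coefficient with weight $3/(n+1)$. We find that an analogous term of order $1/n$ can dominate the whole scan.

Our contributions are as follows.

1. We disprove the conjecture for every smooth kernel in the sense of Definition 2.1. The counterexample is a mixture of two product distributions with uniform margins, and we identify the non-Gaussian process that replaces the pivotal limit.
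2. For Gaussian and Matérn kernels, we show that the counterexample appears at the smallest possible order of dimension. There is no logarithmic gap between the positive and negative results.
3. For the same kernels, we show that above the threshold permutation calibration restores the level but can lose all power.

*Notation.* Constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on the kernel. Limits are taken as $n\to\infty$ with $p=p_n$, and $a\ll b$ means $a/b\to0$. Unmarked integrals are over $[0,1]$. We write $\iota_y(z)=\mathbf 1(z\le y)-y$ and $(n)_r=n(n-1)\cdots(n-r+1)$.

Matrices indexed by observations are symmetric, and their diagonals are ignored. Such a matrix is *additive* if its entries have the form $a_s+a_t$. We write $D\equiv D'$ if $D-D'$ is additive, and set
$$\|D\|_\circ^2=\min_a\binom n2^{-1}\sum_{s<t}(D_{st}-a_s-a_t)^2 .$$
A random matrix is *exchangeable* if permuting its rows and columns simultaneously preserves its law.

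## 2 Distance-based scan statistics

### 2.1 Kernel-induced distances

We consider the generalized Euclidean distance
$$\gamma(z,z')=\Big[\sum_{j=1}^p\{2-2\kappa(z_j-z_j')\}\Big]^{1/2},$$
where $\kappa$ is a fixed even positive definite function with $\kappa(0)=1$.

**Definition 2.1 (Smooth kernel).** The kernel $\kappa$ is *smooth* if its restriction to $[0,1]$ is of class $C^4$, $\kappa'(0)=0$, and $b:=-\kappa''(0)>0$.

By Bochner's theorem, a smooth kernel belongs to $C^2(\mathbb R)$ and satisfies $|\kappa''|\le b$. We denote its reproducing kernel Hilbert space by $\mathcal H$. Our two main examples, each with a fixed bandwidth $h$, are the following.

- The Gaussian kernel $\kappa(x)=e^{-x^2/(2h^2)}$ gives the distance $\gamma_G$ of CWZ. For it we put
$$p_n^*=n^2(\log n/\log\log n)^4.$$
- The Matérn kernel of integer order $\beta\ge2$ has spectral density proportional to $(1+h^2\omega^2)^{-\beta}$. Here $\mathcal H$ is the Sobolev space $H^\beta(\mathbb R)$ with an equivalent norm, and we put
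$$p_n^*=n^{2\beta/(\beta-1)}.$$

The familiar Matérn 3/2 and 5/2 kernels thus have $p_n^*=n^4$ and $p_n^*=n^3$. The Laplace kernel ($\beta=1$) is not smooth, and "Matérn" below always means integer $\beta\ge 2$.

### 2.2 The scan statistic and its rank version

For an $n\times n$ matrix $D$ and $4\le k\le n-4$, let
$$E_k(D)=\frac{2\sum_{s\le k<t}D_{st}}{k(n-k)}-\frac{2\sum_{s<t\le k}D_{st}}{k(k-1)}-\frac{2\sum_{k<s<t}D_{st}}{(n-k)(n-k-1)},$$
$$a_k^2=\frac1{k(n-k)}+\frac1{2k(k-1)}+\frac1{2(n-k)(n-k-1)}.$$
Let $\mathcal A_k\subset\mathbb R^{\binom n2}$ consist of the matrices that are additive within each of the two segments and have the form $a_s'+a_t'$ between them, with separate coefficients in the three blocks. U-centering and double-centering are orthogonal projections (Székely and Rizzo, 2014). The pooled variance estimator of CWZ can therefore be written as
$$S_k^2(D)=\frac{8\operatorname{dist}^2(D,\mathcal A_k)}{n^2-5n+2}.$$
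Define
$$N_k(D)=\frac{k(n-k)}{n^2}\frac{E_k(D)}{a_k},\qquad M(D)=\max_{4\le k\le n-4}\frac{N_k(D)}{S_k(D)},$$
where a ratio with zero denominator is set to zero.

Given observations $X_1,\dots,X_n$, let $U_{tj}=(R_{tj}-1/2)/n$, where $R_{tj}$ is the rank of $X_{tj}$ within coordinate $j$. Put
$$A_{st}=\frac1p\sum_j\kappa(X_{sj}-X_{tj}),\qquad \widehat A_{st}=\frac1p\sum_j\kappa(U_{sj}-U_{tj}).$$
Since $M$ is scale invariant, the two statistics of CWZ are
$$M_n=M\big(\sqrt{1-A}\big),\qquad M_n^{\mathrm{MI}}=M\Big(\sqrt{1-\widehat A}\Big),$$
with square roots taken entrywise.

## 3 The dimension threshold

### 3.1 Assumptions

Under the null hypothesis, $X_1,\dots,X_n$ are i.i.d. with continuous margins. The law of $M_n^{\mathrm{MI}}$ depends only on the copula, so we take the margins to be uniform on $[0,1]$. Then $M_n$ is also the oracle statistic that uses the true marginal distribution functions. The copula may depend on $n$.

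Let $\mu=\mathbb EA_{12}=\iint\kappa(u-v)\,du\,dv<1$, and set
$$\bar A_{st}=A_{st}-\mathbb E(A_{st}\mid X_s)-\mathbb E(A_{st}\mid X_t)+\mu,\qquad\sigma^2=\mathbb E\bar A_{12}^2 .$$
If $\Sigma_{jj'}$ is the cross-covariance operator on $\mathcal H$ of coordinates $j$ and $j'$, then
$$\sigma^2=\frac1{p^2}\sum_{j,j'}\|\Sigma_{jj'}\|_{\mathrm{HS}}^2\ge\frac cp. \tag{1}$$
The summands are Hilbert–Schmidt independence criteria (Gretton et al., 2005), and the lower bound comes from the terms $j=j'$.

**Assumption 3.1.** $\mathbb E\bar A_{12}^4=o(n\sigma^4)$ and $\mathbb E(\bar A_{12}\bar A_{23}\bar A_{34}\bar A_{41})=o(\sigma^4)$.

**Assumption 3.2.** $n^4\,\mathbb E(A_{12}-\mu)^8=o(\sigma^4)$.

These restate Assumptions 3.2 and 3.3 of CWZ, whose Assumption 3.1 holds automatically here. Indeed, their quantities are $\tau^2=2p(1-\mu)$, $H=-2p\bar A/\tau$, $L=(\mu-A)/(1-\mu)$ and $R=-\frac12(\sqrt{1+L}-1)^2$, so that $|R|\asymp(A-\mu)^2$.

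Under these assumptions, Theorem 3.2 of CWZ states that
$$M_n\xrightarrow{d}\sup_{0<r<1}G_0(r), \tag{2}$$
where $G_0$ is the centered Gaussian process with covariance $r^2(1-r')^2$ for $r\le r'$. We use (2) only to interpret our results.

### 3.2 Asymptotic analysis under the null: above the threshold

**Example 3.1 (Two interlaced classes).** Let $m\ge3$ be odd. Cut $[0,1]$ at the points $\sin^2\{i\pi/(2m+2)\}$, $1\le i\le m$, and let $\phi$ equal $+1$ and $-1$ alternately on the resulting intervals. Draw independent fair signs $Z_1,\dots,Z_n$. Given these signs, let all the $X_{tj}$ be independent, with $X_{tj}$ uniform on $\{\phi=Z_t\}$.

Both sets $\{\phi=\pm1\}$ have measure $1/2$. Hence the conditional density of $X_{tj}$ is $1+Z_t\phi$, and the $X_t$ are i.i.d. with uniform margins.

**Theorem 3.1.** *Suppose that either*

*(a) $\kappa$ is Gaussian or Matérn and $p/p_n^*\to\infty$, or*

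*(b) $\kappa$ is any smooth kernel and $p/n^4\to\infty$.*

*Then $m=m_n$ can be chosen so that Example 3.1 satisfies Assumptions 3.1 and 3.2, and*
$$M_n^{\mathrm{MI}}\xrightarrow{d}\Xi:=\sup_{0\le r\le1}\frac{\mathbb B(r)^2-r(1-r)}{\sqrt2},$$
*where $\mathbb B$ is a standard Brownian bridge.*

**Remark 3.1.** Kolmogorov's series gives $\mathbb P(\Xi>x)\ge2e^{-2y}-2e^{-8y}$ for $x>0$, where $y=\sqrt2x+1/4$. At the 5% and 1% critical values tabulated by CWZ, namely $0.642$ and $0.812$, the limiting sizes therefore exceed $0.19$ and $0.12$. Since $\sup G_0$ has a sub-Gaussian tail, the ratio of limiting to nominal size is unbounded as the nominal level tends to zero.

**Remark 3.2.** The two classes share their first $m-1$ marginal moments, so a smooth kernel can hardly distinguish them. However, the rank distance between nearby points $u$ and $v$ has variance about $|u-v|/n$. Averaging over this noise gives the kernel a corner of size $1/n$ on the diagonal. The corner is not additive, so double-centering does not remove it. It separates the classes by an amount of order $1/(nm^2)$, which in Theorem 3.1 exceeds the noise level $p^{-1/2}$.

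### 3.3 Asymptotic analysis under the null: below the threshold

**Theorem 3.2.** *Let $\kappa$ be Gaussian or Matérn, and let $p/p_n^*\to0$. Under the null hypothesis, for every sequence of copulas with*
$$\mathbb E\bar A_{12}^4=o(n\sigma^4),\qquad\mathbb E(A_{12}-\mu)^4=o(\sigma^2), \tag{3}$$
*we have $M_n^{\mathrm{MI}}-M_n\to0$ in probability.*

Assumptions 3.1 and 3.2 imply (3) by the Cauchy–Schwarz inequality. Under them, the limit (2) thus transfers to $M_n^{\mathrm{MI}}$ whenever $p\ll p_n^*$.

**Remark 3.3.** Since $\mathbb E(A_{12}-\mu)^8\ge\sigma^8$, Assumption 3.2 and (1) force $p\gg n^2$. For the Gaussian kernel, only a polylogarithmic window of the dimensions allowed by these assumptions lies below the threshold.

Theorem 3.2 rests on two finite-sample bounds. Let $\Delta_{jj'}(u,v)=\mathbb P(X_{1j}\le u,X_{1j'}\le v)-uv$, and define
$$\delta^2=\frac1{p^2}\sum_{j,j'}\Big\{\mathbb E\,\Delta_{jj'}^2(X_{1j},X_{1j'})+\iint\Delta_{jj'}^2\Big\}.$$
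The two summands are the dependence coefficients of Hoeffding (1948b) and of Blum, Kiefer and Rosenblatt (1961).

**Proposition 3.1.** *For every smooth kernel and every copula,*
$$\mathbb E\|\widehat A-A\|_\circ^2\lesssim\frac{\sigma\delta}n+\frac{\delta^2}{n^2},\qquad\mathbb E(\widehat A_{12}-A_{12})^4\lesssim\frac{\delta^2}{n^2}+\frac1{n^4}.$$

**Proposition 3.2.** *The following bounds hold for every copula in every dimension.*

*(i) For the Gaussian kernel, $\delta\lesssim m^{-2}+m^{Cm}\sigma$ for all integers $m\ge2$.*

*(ii) For the Matérn kernel of order $\beta$, $\delta\lesssim\sigma^{1/\beta}$.*

### 3.4 Power analysis

A permutation test compares the observed statistic with its values on $B$ independent uniform permutations of the sample. It rejects if $(1+K)/(B+1)\le\alpha$, where $K$ counts the permuted values at least as large as the observed one. Its level is at most $\alpha$ for either statistic, but the two versions can differ completely in power.

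**Theorem 3.3.** *Let $\kappa$ be Gaussian or Matérn, and let $p/p_n^*\to\infty$. Fix $B$ and $\alpha\in[1/(B+1),1)$. Take Example 3.1 with $m$ as in Theorem 3.1. Replace its first $d$ coordinates by independent variables that are uniform on $[0,1/2]$ for $t\le\lfloor n/2\rfloor$ and uniform on $[1/2,1]$ afterwards. There is a sequence $d=d_n\to\infty$ for which*

*(i) the permutation test based on $M_n$ rejects with probability tending to one;*

*(ii) the permutation test based on $M_n^{\mathrm{MI}}$ rejects with probability tending to $\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$.*

## 4 Future directions

For Gaussian and Matérn kernels we have determined the order of dimension up to which ranks can replace known margins in the scan. The boundary case $p\asymp p_n^*$ is not treated. Our counterexamples are worst-case triangular arrays, and we make no claim about the size of the effect for a given data set.

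The construction needs a kernel without a corner of its own, so it does not contradict the conjecture for the $\ell_1$-based distance used in the simulations of CWZ. It would be interesting to study their graph-guided distances, since a Euclidean distance on a block of coordinates becomes smoother when one coordinate is averaged out. Bandwidths that shrink with $n$ are another natural extension.

---

# Supplementary Materials

Sections A, B and C prove the three theorems. Section D proves the lemmas and the two propositions.

## A Proof of Theorem 3.1

We first state four lemmas. Call a random matrix $D$ *regular at scale* $\epsilon_n$ if $\max_k|N_k(D)|=O_p(\epsilon_n)$ and $\mathbb P\{\min_kS_k(D)\ge c\epsilon_n\}\to1$.

**Lemma A.1.** *(i) If $W$ is exchangeable and $\|W\|_\circ=O_p(\epsilon_n)$, then $\max_k|N_k(W)|=O_p(\epsilon_n)$. The same holds with $o_p$ in place of $O_p$.*

*(ii) Let $D$ be regular at scale $\epsilon_n$. Let $W$ be exchangeable with $\|W\|_\circ=o_p(\epsilon_n)$, and let $\max_{s\ne t}|W_{st}'|=o_p(\epsilon_n/n)$. Then $D+W+W'$ is regular at the same scale, and $M(D+W+W')=M(D)+o_p(1)$.*

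To describe the effect of ranking, define
$$g(x)=\mathbb E\,\kappa\Big(\frac{1+\mathrm{Bin}(n-2,x)}n\Big),\qquad q(x)=\operatorname{sgn}(x)\,g'(|x|),$$
$$\psi(u,v,z)=q(v-u)\iota_v(z)+q(u-v)\iota_u(z).$$
Let $\bar\psi$ be $\psi$ centered in $u$ and $v$ under the uniform law. It is already centered in $z$. Brackets denote coordinate averages, so that $[f]_{st}=p^{-1}\sum_jf(X_{sj},X_{tj})$, and likewise for three arguments.

The integer $n|U_{sj}-U_{tj}|-1$ counts the observations lying between $X_{sj}$ and $X_{tj}$. Consequently, given $X_s$ and $X_t$, the Hoeffding components of $\widehat A_{st}$ of orders zero and one sum to
$$\Pi_{st}=\frac1p\sum_jg(|X_{sj}-X_{tj}|)+\frac1{n-2}\sum_{l\ne s,t}[\psi]_{stl}.$$

**Lemma A.2.** *Let $\kappa$ be smooth. Then $g',g'',g'''$ are uniformly bounded, and $g^{(r)}-\kappa^{(r)}=O(1/n)$ uniformly on $[0,1]$ for $r=0,1,2$. Moreover,*
$$\Pi_{st}\equiv A_{st}+[f_n]_{st}+\frac1{n-2}\sum_{l\ne s,t}[\bar\psi]_{stl},$$
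*where*
$$nf_n(u,v)=\int\zeta_n(y)\iota_y(u)\iota_y(v)\,dy+\iint w_n(|y-y'|)\iota_y(u)\iota_{y'}(v)\,dy\,dy'.$$
*The functions $\zeta_n$ and $w_n$ converge uniformly to continuous functions $\zeta$ and $w$, and $\zeta\ge2b$.*

For Example 3.1, put $\Phi(u)=\int_0^u\phi$ and $\lambda_m=\iint\kappa(u-v)\phi(u)\phi(v)\,du\,dv$.

**Lemma A.3.** *(i) We have $\phi(1-u)=-\phi(u)$ a.e., $\Phi(1-u)=\Phi(u)$, $\|\Phi\|_\infty\lesssim m^{-1}$ and $\int\Phi^2\gtrsim m^{-2}$. The function $\Phi$ is orthogonal to all polynomials of degree at most $m-2$.*

*(ii) Every smooth kernel satisfies $\lambda_m\lesssim m^{-4}$. The Matérn kernel satisfies $\lambda_m\lesssim m^{-2\beta}$, and the Gaussian kernel satisfies $\lambda_m\le(2/h^2)^m/m!$.*

**Lemma A.4.** *The matrix $-ZZ^\top$ is regular at scale one. Its scan $M(-ZZ^\top)$ and the scans of any fixed number of independent uniform permutations of it converge jointly to independent copies of $\Xi$. The law of $\Xi$ has no atoms.*

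We shall also use the identity, valid for $x\le1$ and $x_0<1$,
$$2\sqrt{1-x_0}\sqrt{1-x}=2-x_0-x-\varrho,\qquad \varrho=\big(\sqrt{1-x}-\sqrt{1-x_0}\big)^2\le\frac{(x-x_0)^2}{1-x_0}. \tag{4}$$

**Proof of Theorem 3.1.**

*Step 1: the choice of $m$.* We choose odd $m\to\infty$ such that
$$\lambda_m\ll p^{-1/2}\ll\frac1{nm^2}. \tag{5}$$
For a Matérn kernel, take $p^{1/(4\beta)}\ll m\ll(\sqrt p/n)^{1/2}$, which is possible because $p\gg n^{2\beta/(\beta-1)}$. In case (b), make the same choice with $\beta=2$.

For the Gaussian kernel, take $m\sim\log p/\log\log p$, so that $\lambda_m\le p^{-1+o(1)}$. When $p\le n^3$, we have $m\lesssim\log n/\log\log n$, and the second relation in (5) follows from $p\gg p_n^*$. When $p>n^3$, it follows from $\sqrt p/n\ge p^{1/6}$.

*Step 2: the assumptions hold.* Let $e=\int\kappa(\cdot-u)\phi(u)\,du$, so that $\|e\|_{\mathcal H}^2=\lambda_m$. For $j\ne j'$ we have $\Sigma_{jj'}=e\otimes e$. Hence $\sigma^2\asymp1/p$ by (1) and (5).

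The reflection $(u,v)\mapsto(1-u,1-v)$ shows that $\iint\kappa(u-v)\phi(u)\,du\,dv=0$. Given $Z$, each of $A_{12}-\mu$ and $\bar A_{12}$ is therefore an average of $p$ bounded independent variables with mean $\lambda_mZ_1Z_2$. Their eighth moments are $O(p^{-4})$. As $p\gg n^2$, this proves Assumption 3.2 and the first part of Assumption 3.1.

The integral operator $\mathcal K$ with kernel $\bar A$ has the same nonzero spectrum as the block operator $p^{-1}(\Sigma_{jj'})$. Its norm is thus at most $p^{-1}+\lambda_m=o(\sigma)$. The remaining expectation in Assumption 3.1 equals $\operatorname{tr}\mathcal K^4\le\|\mathcal K\|^2\sigma^2=o(\sigma^4)$.

*Step 3: the conditional mean of the rank matrix.* Let $F=\mathbb E(\widehat A\mid Z)$ and $\eta(u,v)=\Phi(u\vee v)-\Phi(u\wedge v)$. Given $Z$, the variable $X_{lj}$ falls between $u$ and $v$ with probability $|u-v|+Z_l\eta(u,v)$. An expectation over independent Bernoulli variables is multilinear in their success probabilities. It follows that $F=\sum_{r=0}^{n-2}F^{(r)}$, where
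$$F^{(r)}_{st}=\frac{\mathsf e_r^{st}}{(n-2)_r}\iint\eta^r\,g^{(r)}(|u-v|)\{1+Z_s\phi(u)\}\{1+Z_t\phi(v)\}\,du\,dv \tag{6}$$
and $\mathsf e_r^{st}$ is the $r$th elementary symmetric polynomial in $(Z_l)_{l\ne s,t}$.

The first two terms sum to $\mathbb E(\Pi\mid Z)$. The conditional mean of $[\bar\psi]_{stl}$ is $Z_sZ_tZ_l\iint\eta\,g'(|u-v|)\phi(u)\phi(v)\,du\,dv$. It vanishes because reflection changes the sign of $\eta$. Lemma A.2 therefore gives $F^{(0)}+F^{(1)}\equiv\theta ZZ^\top$, where
$$\theta=\lambda_m+\frac1n\int\zeta_n\Phi^2+\frac1n\iint w_n(|y-y'|)\Phi(y)\Phi(y')\,dy\,dy'.$$
Approximating $w(|y-y'|)$ uniformly by polynomials and using Lemma A.3(i), we see that the double integral is $o(m^{-2})$. Since $\zeta\ge2b$, it follows from (5) that $\theta$ is eventually positive and
$$\theta\asymp\frac1{nm^2}\gg p^{-1/2}. \tag{7}$$

For $r=2$, note that $\phi(u)\eta^2$ is the $u$-derivative of $\{\Phi(u)-\Phi(v)\}^3/3$. Integration by parts shows that each part of the integral in (6) containing a factor $\phi$ is $O(m^{-3})$. The remaining part is a constant of size $O(m^{-2})$. Since $\mathsf e_2^{st}\equiv Z_sZ_t$ and $\mathbb E(\mathsf e_2^{st})^2\le n^2$,
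$$\mathbb E\|F^{(2)}\|_\circ^2\lesssim n^{-4}m^{-4}+n^{-2}m^{-6}=o(\theta^2).$$

For $r\ge3$, differentiate the multilinear polynomial $F_{12}$ with respect to three distinct variables among $Z_3,\dots,Z_n$. The result is an average of $\eta^3$ times a third difference of $\kappa$ with step $1/n$, so it is $O(m^{-3}n^{-3})$. By Parseval's identity on the discrete cube, summing the squares of these derivatives over all triples gives
$$\mathbb E\Big(\sum_{r\ge3}F_{12}^{(r)}\Big)^2\lesssim n^{-3}m^{-6}=o(\theta^2). \tag{8}$$

Finally, the columns of the data are independent given $Z$, so $\mathbb E(\widehat A_{12}-F_{12})^4\lesssim p^{-2}$. Together with (7), these bounds yield
$$\|\widehat A-\theta ZZ^\top\|_\circ=o_p(\theta). \tag{9}$$

*Step 4: the square root.* Let $\mu_n=\iint g(|u-v|)\,du\,dv$, which tends to $\mu$. The second derivative of $g(|x|)-\kappa(x)$ on $(-1,1)$ is a measure of total variation $O(1/n)$. Reflection and two integrations by parts therefore give
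$$|F_{12}^{(0)}-\mu_n|\le\lambda_m+C\|\Phi\|_\infty^2/n\lesssim\theta.$$
In (6) with $r=1$, the parts with zero or two factors $\phi$ vanish by reflection. The other two parts are $O(m^{-2})$ by integration by parts, because $\eta\,g'(|u-v|)=\{\Phi(v)-\Phi(u)\}q(v-u)$ and $q$ has uniformly bounded variation. Thus $\mathbb E(F_{12}^{(1)})^2\lesssim n^{-1}m^{-4}$. Also $\mathbb E(F_{12}^{(2)})^2\lesssim n^{-2}m^{-4}$. With (8), we obtain
$$\mathbb E(F_{12}-\mu_n)^2\lesssim n^{-1}m^{-4}=o(\theta).$$

For fixed $Z$, the entry $F_{st}$ depends on $(s,t)$ only through $Z_s+Z_t$. With probability tending to one, each of the three values of this sum occurs for at least a fifth of all pairs. Hence
$$\max_{s\ne t}(F_{st}-\mu_n)^2=o_p(\theta). \tag{10}$$
The entries $(\widehat A_{st}-\mu_n)^2$ consequently have root mean square $o_p(\theta)+O_p(1/p)=o_p(\theta)$. By (4) and (9),
$$2\sqrt{1-\mu_n}\sqrt{1-\widehat A}=-\theta ZZ^\top+W,\qquad\|W\|_\circ=o_p(\theta), \tag{11}$$
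where $W$ is exchangeable. Lemmas A.1 and A.4 complete the proof. ∎

## B Proof of Theorem 3.2

By (1), $\sigma\sqrt{p_n^*}\to\infty$. Since $p_n^*\lesssim n^4$, we have $n^{-2}=o(\sigma)$.

We claim that $\delta/n=o(\sigma)$. For the Gaussian kernel, apply Proposition 3.2 with $m=\lfloor c\log n/\log\log n\rfloor$, taking $c$ so small that $m^{Cm}\le\sqrt n$. This gives $\delta/n\lesssim(p_n^*)^{-1/2}+\sigma/\sqrt n=o(\sigma)$. For the Matérn kernel, $\delta/(n\sigma)\lesssim(\sigma\sqrt{p_n^*})^{-(1-1/\beta)}\to0$.

Proposition 3.1 and (3) now give $\|\widehat A-A\|_\circ=o_p(\sigma)$ and $\mathbb E(\widehat A_{12}-\mu)^4=o(\sigma^2)$. By (4), each of
$$2\sqrt{1-\mu}\sqrt{1-A}\qquad\text{and}\qquad2\sqrt{1-\mu}\sqrt{1-\widehat A}$$
differs from $-A$ by an exchangeable matrix of seminorm $o_p(\sigma)$. By Lemma A.1(ii), it remains to show that $-A$ is regular at scale $\sigma$.

Since $A\equiv\bar A$, we have $\mathbb E\|A\|_\circ^2\le\sigma^2$, and Lemma A.1(i) bounds the numerators.

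For the denominators, consider the submatrix of $\bar A$ on either half of the sample, and let $n'$ be its size. Its entries are uncorrelated with variance $\sigma^2$, so its projection on the additive matrices has expected squared norm $n'\sigma^2$. The mean of its squared entries is a U-statistic with mean $\sigma^2$ and variance at most $2\mathbb E\bar A_{12}^4/n'=o(\sigma^4)$. Its squared distance from the additive matrices is therefore $\binom{n'}2\sigma^2\{1+o_p(1)\}$. Every split leaves one of the two halves inside a single segment. Hence $\min_kS_k(A)\ge c\sigma$ with probability tending to one. ∎

The same argument shows that (3) alone makes $\sqrt{1-A}$ regular at scale $\sigma$, whatever the dimension.

## C Proof of Theorem 3.3

Recall that $\sigma\asymp p^{-1/2}$ in Example 3.1. By (7), we can choose integers $d\to\infty$ with
$$\sigma/n\ll d/p\ll\min(\sigma,\theta/n).$$
Let $D=\sqrt{1-A}$ and $\widehat D=\sqrt{1-\widehat A}$ refer to the unmodified sample, and let primes refer to the modified one.

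The modification changes each entry of $A$ and $\widehat A$ by at most $2d/p$. By Hoeffding's inequality given $Z$, a union bound and (10), the entries of $A$ and $\widehat A$ converge to $\mu$ uniformly in probability. Hence, uniformly over entries,
$$\widehat D'-\widehat D=O_p(d/p),\qquad2\sqrt{1-\mu}\,(D'-D)=A-A'+o_p(d/p). \tag{12}$$

*Proof of (ii).* Since $d/p\ll\theta/n$, equations (11) and (12) and Lemma A.1(ii) give $M(\widehat D')=M(-ZZ^\top)+o_p(1)$. The same holds after each of the $B$ permutations. By Lemma A.4, the $B+1$ statistics converge jointly to i.i.d. variables without atoms. Thus $K$ is asymptotically uniform on $\{0,\dots,B\}$, which proves (ii).

*Proof of (i).* Take $k=\lfloor n/2\rfloor$. Let $\rho$ be the squared $\mathcal H$-distance between the mean embeddings of the two uniform laws. It is positive because the spectral density of $\kappa$ is positive. Each modified column contributes $p^{-1}\{\rho+o(1)\}$ to $E_k(A-A')$, where the error is uniformly $o(1)$ in $L^1$ by the law of large numbers for bounded U-statistics. By (12), with probability tending to one,
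$$N_k(D'-D)\ge cnd/p\gg\sigma.$$
On the other hand, Section B gives $N_k(D)=O_p(\sigma)$ and shows that $S_k(D)$ has exact order $\sigma$ in probability. So does $S_k(D')$, because $d/p\ll\sigma$. Hence $M(D')\to\infty$ in probability.

After a uniform permutation, $D'-D$ is exchangeable with seminorm $o_p(\sigma)$, and $D$ remains regular. Each permuted statistic is therefore $O_p(1)$ by Lemma A.1(ii), and $\mathbb P(K=0)\to1$. ∎

## D Technical Appendix

**Proof of Lemma A.1.** Both $N_k$ and $S_k$ vanish on additive matrices. We may therefore replace $W$ by its U-centered version, whose rows sum to zero. Put $Q_k=\sum_{s<t\le k}W_{st}$. The sum over the second segment is then also $Q_k$, and the sum between the segments is $-2Q_k$. Thus
$$N_k(W)=-4\omega_kQ_k/n,\qquad\omega_k=k(n-k)a_k/n\le1, \tag{13}$$
and $\omega_k\to2^{-1/2}$ as $k\wedge(n-k)\to\infty$.

By exchangeability, it suffices to consider a fixed $W$ with uniformly permuted indices. The zero row sums give $\mathbb EW_{12}W_{34}=2\|W\|_\circ^2/\{(n-2)(n-3)\}$. Writing $Q_k^2$ as the product of the two within-segment sums, we get
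$$\mathbb EQ_k^2=\binom k2\binom{n-k}2\mathbb EW_{12}W_{34}\lesssim n^2\|W\|_\circ^2 .$$
The sequence $Q_k/\binom k2$ is a reverse martingale. Doob's inequality gives $\mathbb E\max_{k\ge n/2}Q_k^2\lesssim n^2\|W\|_\circ^2$, and reversing the order of the indices covers $k\le n/2$. This proves (i).

For (ii), note that $S_k$ is a seminorm bounded by $C\|\cdot\|_\circ$, and that $|N_k(W')|\lesssim n\max|W_{st}'|$. All numerators and denominators thus change by $o_p(\epsilon_n)$, uniformly in $k$. ∎

**Proof of Lemma A.2.** Let $\nabla$ be the forward difference with step $1/n$. Differentiating the Bernstein polynomial $g$ gives
$$g^{(r)}(x)=(n-2)_r\,\mathbb E\,\nabla^r\kappa\Big(\frac{1+\mathrm{Bin}(n-2-r,x)}n\Big).$$
This bounds $g',g'',g'''$ and shows that $ng'(0)\to-3b/2$. It also gives
$$g''(x)=\frac{(n-2)(n-3)}{n^2}\,\mathbb E\kappa''(T),$$
where $nT$ is $1+\mathrm{Bin}(n-4,x)$ plus two independent uniform variables on $[0,1]$. Uniformly in $x$,
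$$\mathbb E(T-x)=\frac{2-4x}n,\quad\mathbb E(T-x)^2=\frac{x(1-x)}n+O(n^{-2}),\quad\mathbb E(T-x)^4=O(n^{-2}).$$
As in Voronovskaya's theorem, Taylor's formula yields the uniform convergence
$$w_n:=n\Big(\kappa''-\frac n{n-2}g''\Big)\to3\kappa''-(2-4x)\kappa'''-\tfrac12x(1-x)\kappa''''.$$
In particular $g''-\kappa''=O(1/n)$. Integrating from zero gives the bounds for $r=1$ and $r=0$.

Next, direct integration shows that, up to a function of $u$ alone,
$$\psi_1(u,z):=\int\psi(u,v,z)\,dv=-g(|u-z|)-\{g(1-u)-g(u)\}\mathbf 1(z\le u).$$
We have $\psi-\bar\psi=\psi_1(u,z)+\psi_1(v,z)-\psi_0(z)$ for some function $\psi_0$. Summing over $l\ne s,t$ gives
$$\sum_{l\ne s,t}[\psi-\bar\psi]_{stl}\equiv-[\psi_1]_{st}-[\psi_1]_{ts}.$$
The expansion of $\Pi$ therefore holds with $f_n$ equal to the doubly centered version of
$$\frac n{n-2}g(|u-v|)-\kappa(u-v)+\frac{g(1-u\vee v)-g(u\vee v)}{n-2}.$$
A doubly centered function is determined by its mixed derivative. That of $nf_n$ consists of the density $w_n(|u-v|)$ and a measure on the diagonal with density
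$$\zeta_n(y)=\frac n{n-2}\{-2ng'(0)+g'(y)+g'(1-y)\}.$$
This is the stated representation. Finally, $\zeta_n(y)\to3b+\kappa'(y)+\kappa'(1-y)$ uniformly, and the limit is at least $2b$ because $|\kappa'(y)|\le by$. ∎

**Proof of Lemma A.3.** (i) With $u=(1-\cos\vartheta)/2$, we have $\phi(u)=\operatorname{sgn}\sin\{(m+1)\vartheta\}$. This is the classical sign function of $L^1$ polynomial approximation (DeVore and Lorentz, 1993, Chapter 3). Its sine series contains only multiples of the frequency $m+1$. For a polynomial $f$ of degree less than $m$, $f(u)\sin\vartheta$ is a sine polynomial of degree at most $m$, so $\int f\phi=0$. Integration by parts gives the orthogonality of $\Phi$, and the symmetries hold because $m$ is odd.

The interval lengths $\ell_i$ are $O(1/m)$ and increase towards the midpoint. Their alternating sums are therefore $O(1/m)$, which bounds $\Phi$. Since $|\Phi'|=1$,
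$$\int\Phi^2\ge\sum_i\frac{\ell_i^3}{12}\ge\frac1{12(m+1)^2}.$$

(ii) We have $\lambda_m^{1/2}=\sup\{\int f\phi:\|f\|_{\mathcal H}\le1\}$, and any polynomial of degree less than $m$ may be subtracted from $f$. Jackson's inequality in $L^2$ (DeVore and Lorentz, 1993, Chapter 7) gives
$$\Big|\int f\phi\Big|\le C_\beta m^{-\beta}\|f^{(\beta)}\|_{L^2[0,1]}\qquad(m\ge\beta). \tag{14}$$
This proves the Matérn bound.

For the Gaussian kernel and $\|f\|_{\mathcal H}\le1$, the reproducing property gives $|f^{(m)}|^2\le|\kappa^{(2m)}(0)|\le(2/h^2)^mm!$. Taylor's formula then proves the bound.

For a general smooth kernel, put $\Psi(u)=\int_0^u\Phi$. Both $\Phi$ and $\Psi$ vanish at $0$ and $1$, and the fourth derivative of $\kappa$ is a finite measure on $(-1,1)$. Four integrations by parts give $\lambda_m\lesssim\|\Psi\|_2^2$. Applying (14) with $\beta=2$ and $f''=\Psi$ gives $\|\Psi\|_2\lesssim m^{-2}$. ∎

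**Proof of Lemma A.4.** Let $T$ be the largest absolute sum of the $Z_t$ over an initial or final segment, so that $T=O_p(\sqrt n)$. On a block of size $k$, the projection of a matrix on the additive matrices has squared norm at most the sum of the squared row sums divided by $k-2$. For $ZZ^\top$ this is at most $2(T+1)^2$. On the block between the segments, the corresponding projection has squared norm at most $nT$. All entries of $ZZ^\top$ are $\pm1$, so $S_k(ZZ^\top)\to2$ in probability, uniformly in $k$.

Put $\tilde Z_s=Z_s-\bar Z$. The U-centered version of $ZZ^\top$ has entries
$$\tilde Z_s\tilde Z_t+\frac{\tilde Z_s^2+\tilde Z_t^2}{n-2}-\frac{\sum_l\tilde Z_l^2}{(n-1)(n-2)}.$$
Since $\max_s|\tilde Z_s^2-1|=o_p(1)$, formula (13) gives, uniformly in $r=k/n$,
$$N_k(-ZZ^\top)=2\omega_k\{\mathbb B_n(r)^2-r(1-r)\}+o_p(1),\qquad\mathbb B_n(r)=n^{-1/2}\sum_{s\le nr}\tilde Z_s.$$
By Donsker's theorem, $\mathbb B_n$ converges to $\mathbb B$. The expression in braces is uniformly $o_p(1)$ for $k\wedge(n-k)\le\sqrt n$, and $\omega_k\to2^{-1/2}$ uniformly elsewhere. This proves regularity and convergence to $\Xi$. Given $Z$, each permuted version of $\mathbb B_n$ also converges to a Brownian bridge (Billingsley, 1968, Theorem 24.1). Conditional independence gives the joint statement.

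By the law of the iterated logarithm, $\Xi>0$ almost surely. Write $\mathbb B(r)=\mathbb B_0(r)+G\{r\wedge(1-r)\}$, where $G=2\mathbb B(1/2)$ is standard normal and independent of $\mathbb B_0$. Given $\mathbb B_0$, the variable $\Xi$ is convex in $G$. Where it is positive, the supremum is attained at an interior point $r$, so a strictly convex function of $G$ touches it from below. It thus takes each positive value at most twice, and its law has no atoms. ∎

For the remaining proofs, given a family $f=(f_j)_{j\le p}$ of bounded functions, define
$$\Lambda(f)=\Big[\frac1{p^2}\sum_{j,j'}\operatorname{cov}^2\{f_j(X_{1j}),f_{j'}(X_{1j'})\}\Big]^{1/2},\qquad\Gamma(y)=\Lambda\big((\iota_{y_j})_j\big).$$
The functional $\Lambda^{1/2}$ is a seminorm. Indeed, it is the Schatten 4-norm of the map $\mathbb R^p\to L^2$ sending the $j$th basis vector to $p^{-1/2}\{f_j(X_{1j})-\mathbb Ef_j(X_{1j})\}$. Moreover,
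$$\mathbb E\Gamma(X_1)^2\le\delta^2,\qquad\Lambda(f)\le\sigma\max_j\|f_j\|_{\mathcal H}^2,\qquad\Lambda(f)\le\delta\max_j\|f_j'\|_\infty^2. \tag{15}$$
The first bound holds by definition and the second follows from (1). The third, for Lipschitz $f_j$, follows from the covariance formula $\iint f_j'(u)f_{j'}'(v)\Delta_{jj'}(u,v)\,du\,dv$.

**Proof of Proposition 3.1.** By Lemma A.2, modulo additive matrices, $\widehat A-A$ is the sum of $\widehat A-\Pi$, the pair term $[f_n]$ and the term involving $\bar\psi$. We bound these in turn.

*The remainder.* Condition on $X_1,X_2$. Let $\xi_{lj}$ be the centered indicator that $X_{lj}$ lies between $X_{1j}$ and $X_{2j}$. Up to sign, it equals $(\iota_{X_{2j}}-\iota_{X_{1j}})(X_{lj})$. The value $\Gamma_{12}$ of $\Lambda$ on this family is therefore at most $2\Gamma(X_1)+2\Gamma(X_2)$.

Let $\partial_l$ be the operator that subtracts the expectation over $X_l$. Then
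$$\partial_3\partial_4\widehat A_{12}=\frac1p\sum_jc_j\xi_{3j}\xi_{4j},$$
where each $c_j$ is a second difference of $\kappa$, is $O(n^{-2})$, and does not depend on $X_3,X_4$. The conditional second moment of this expression is $O(n^{-4}\Gamma_{12}^2)$. As in Efron and Stein (1981), every Hoeffding component of order at least two appears in some $\partial_l\partial_{l'}\widehat A_{12}$. Summing over the $\binom{n-2}2$ pairs gives $\mathbb E(\widehat A_{12}-\Pi_{12})^2\lesssim\delta^2/n^2$.

*The pair term.* By Lemma A.2, $f_n(u,v)=\int\iota_y(u)\iota_{y'}(v)\,\nu(dy,dy')$ for a signed measure $\nu$ such that both marginals of $|\nu|$ have density at most $C/n$. The Cauchy–Schwarz inequality gives
$$\mathbb E[f_n]_{12}^2=\frac1{p^2}\sum_{j,j'}\iint\Delta_{jj'}(x,y)\Delta_{jj'}(x',y')\,\nu(dx,dx')\,\nu(dy,dy')\lesssim\frac{\delta^2}{n^2}.$$

*The triple term.* The variables $[\bar\psi]_{12l}$ are orthogonal, so this term has second moment $\mathbb E[\bar\psi]_{123}^2/(n-2)$. Centering in one observation is an $L^2$ contraction. By symmetry, it therefore suffices to treat $q(v-u)\iota_v(z)$ centered in $u$ only. Given $X_2=y$, its coordinate average has second moment at most $\Lambda\{(q(y_j-\cdot))_j\}\,\Gamma(y)$, by the Cauchy–Schwarz inequality.

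By Lemma A.2, $q$ is the sum of $\kappa'$, the function $g'(0)\operatorname{sgn}$, and a function with Lipschitz constant $O(1/n)$. Since $\|\kappa'(y_j-\cdot)\|_{\mathcal H}^2=b$, (15) gives
$$\Lambda\{(q(y_j-\cdot))_j\}\lesssim\sigma+n^{-2}\{\Gamma(y)+\delta\}.$$
The triple term thus has second moment $O(\sigma\delta/n+\delta^2/n^3)$. This proves the first assertion.

*The fourth moment.* Lemma A.2 gives $\mathbb E(\widehat A_{12}\mid X_1,X_2)-A_{12}=O(1/n)$. Reveal $X_3,\dots,X_n$ in order. We have $\partial_l\widehat A_{12}=p^{-1}\sum_jc_j'\xi_{lj}$, where $c_j'=O(1/n)$ does not depend on $X_l$. The martingale increments are therefore $O(1/n)$ and have conditional variances $O(\Gamma_{12}/n^2)$. By Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12), their sum has fourth moment
$$O\big(n^{-2}\mathbb E\Gamma_{12}^2+n^{-3}\mathbb E\Gamma_{12}\big)=O(\delta^2/n^2+n^{-4}).\qquad∎$$

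**Proof of Proposition 3.2.** Let $Y$ either have the law of $X_1$ or have independent uniform coordinates. Then $\delta^2$ is at most the sum of the two corresponding values of $\mathbb E\Gamma(Y)^2$. For the terms $j=j'$, this uses $\iint\Delta_{jj}^2=1/90\le1/30=\int\Delta_{jj}^2(u,u)\,du$. It therefore suffices to bound $\mathbb E\Gamma(Y)^2$ in both cases.

*(i) The Gaussian kernel.* For every arc of the circle, Selberg's construction gives trigonometric polynomials of degree at most $m$ lying below and above its indicator, each within normalized $L^1$ distance $1/(m+1)$ of it (Montgomery, 1994, Chapter 1). Apply this to a symmetric arc, take even parts and substitute $x=(1-\cos\vartheta)/2$. We obtain algebraic polynomials of degree at most $m$ with
$$T^-\le\mathbf 1_{[0,y]}\le T^+\ \text{ on }[0,1],\qquad\int(T^+-T^-)\le C/m.$$
Their Chebyshev coefficients are bounded. Hence $|T^\pm|\le Cm$ on $[0,1]$, and their monomial coefficients are at most $C^m$ in absolute value. Set
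$$f_y^\pm(x)=T^\pm(x)\,e^{-x^2/(2h^2)}\sum_{i\le m}\frac{\{x^2/(2h^2)\}^i}{i!}.$$
Then $|f_y^\pm-T^\pm|\le C/m$ on $[0,1]$. The functions $x^ie^{-x^2/(2h^2)}/(h^i\sqrt{i!})$ are orthonormal in $\mathcal H$ (Steinwart et al., 2006), so $\|f_y^\pm\|_{\mathcal H}^2\le C^m(3m)!\le m^{Cm}$.

The residual $\mathbf 1_{[0,y]}-f_y^-$ is bounded in absolute value by the envelope $f_y^+-f_y^-+C/m$, whose integral is $O(1/m)$. The absolute covariance of two residuals is therefore at most that of their envelopes plus $C/m^2$. Covariances ignore additive constants, so (15) gives $\Gamma(y)\lesssim m^{-2}+m^{Cm}\sigma$ for every $y\in[0,1]^p$.

*(ii) The Matérn kernel.* Fix $j,j'$. Let $P$ be the law of $(X_{1j},X_{1j'})$, and put $\varepsilon=\|\Sigma_{jj'}\|_{\mathrm{HS}}$. For a smooth compactly supported function $f$ and a dyadic interval $J=[a2^{-i},(a+1)2^{-i})$, write $f_J(x)=f(2^ix-a)$.

At a fixed level $i$, the supports of the $f_J$ have bounded overlap. Thus $\|\sum_Jc_Jf_J\|_{\mathcal H}^2\lesssim2^{(2\beta-1)i}\sum_Jc_J^2$. For any two fixed functions $f,\tilde f$ of this kind, it follows that
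$$\sum_{J,J'\text{ of level }i}\operatorname{cov}^2\{f_J(X_{1j}),\tilde f_{J'}(X_{1j'})\}\lesssim2^{(4\beta-2)i}\varepsilon^2. \tag{16}$$

We now use a Calderón–Zygmund stopping argument. Call a dyadic square $Q=J\times J'$ *heavy* if $P(Q)>18|Q|$, where $|Q|$ is its area. Choose $f$ with $\mathbf 1_{[0,1]}\le f\le\mathbf 1_{[-1,2]}$. For a heavy square, the covariance of $f_J$ and $f_{J'}$ is at least $P(Q)-9|Q|\ge P(Q)/2$. By (16), the sum of $P(Q)^2$ over heavy squares of level $i$ is $O(2^{(4\beta-2)i}\varepsilon^2)$.

The unit square is not heavy. Every heavy square therefore lies in a maximal heavy square $Q^*$ whose parent is not heavy, so that $P(Q^*)\le72|Q^*|$. The cubed masses of disjoint subsquares of $Q^*$ sum to at most $P(Q^*)^3\le72|Q^*|P(Q^*)^2$. Since $\beta>1$,
$$\sum_{Q\text{ heavy of level }i}P(Q)^3\lesssim\sum_{i'\le i}4^{-i'}2^{(4\beta-2)i'}\varepsilon^2\lesssim2^{(4\beta-4)i}\varepsilon^2. \tag{17}$$

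Let $\chi$ be a smooth nonincreasing function equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put $\chi_{i,y}(x)=\chi(2^ix-\lfloor2^iy\rfloor)$. For $y\in[0,1)$ and an integer $I\ge0$, we have on $[0,1]$
$$\mathbf 1_{[0,y]}=\chi+\sum_{i<I}(\chi_{i+1,y}-\chi_{i,y})+(\mathbf 1_{[0,y]}-\chi_{I,y}).$$
The piece of level $i\le I$ is bounded by one and vanishes outside the dyadic interval $J$ of level $i$ containing $y$. For $i<I$, it equals $f_J$ for one of two fixed smooth functions $f$.

Consider the squared covariance of the pieces of level $i$ attached to $Y_j$ and $Y_{j'}$. The point $(Y_j,Y_{j'})$ falls in a square $Q$ of level $i$ with probability at most $P(Q)+|Q|$. On that event, the absolute covariance is also at most $P(Q)+|Q|$. The expected squared covariance is therefore bounded as follows.

- Heavy squares contribute $O(2^{(4\beta-4)i}\varepsilon^2)$, by (17).
- For $i<I$, the other squares each have probability at most $19\cdot4^{-i}$, and they contribute $O(2^{(4\beta-4)i}\varepsilon^2)$ by (16).
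- For $i=I$, the other squares contribute at most $\sum_Q(19|Q|)^3=O(2^{-4I})$.

The function $\chi$ agrees on $[0,1]$ with a fixed element of $\mathcal H$, so (15) applies to it. Averaging over $j,j'$ and using Minkowski's inequality for the seminorm $\Lambda^{1/2}$, we obtain
$$\{\mathbb E\Gamma(Y)^2\}^{1/4}\lesssim2^{-I}+\sum_{i\le I}2^{(\beta-1)i}\sigma^{1/2}\lesssim2^{-I}+2^{(\beta-1)I}\sigma^{1/2}.$$
Since $\sigma\le1$, we may choose $I\ge0$ with $2^I\asymp\sigma^{-1/(2\beta)}$. This gives $\delta\lesssim\sigma^{1/\beta}$. ∎
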